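# On the Best Possible Tuning of Higher-Order Perceptron Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Higher-order Perceptron of Brotto, Gentile and Vitale preconditions the $p$-norm Perceptron by a product of rank-one corrections, whose strengths $\rho_1,\rho_2,\ldots\in[0,1)$ are free parameters. We determine how much these parameters can help on worst-case sequences of unit vectors in $\mathbb R^n$ separable with margin $\gamma$. The parameters may depend arbitrarily on $\gamma$ and on the data seen so far. For $p=2$ and $n\ge6$, the best achievable number of mistakes is $\Theta(\gamma^{-2}\min\{1,n/\ln(1/\gamma)\})$, and a simple rule attains it without knowing $\gamma$. For each fixed $p>2$ and $n\ge120$, it is $\Theta(\gamma^{-2})$. Thus, in these dimensions, the matrix saves at most a logarithmic factor in the Euclidean case, and at most a factor depending on $p$ otherwise.

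## 1 Introduction and preliminaries

On normalized data separable with margin $\gamma$, the Perceptron algorithm makes at most $1/\gamma^2$ mistakes [10], and its $p$-norm version makes at most $(p-1)/\gamma^2$ [5, 4]. When the dimension $n$ is small, second-order information helps a great deal: the Second-order Perceptron [2] makes only $O((n/\gamma)\ln(1/\gamma))$ mistakes.¹ Brotto, Gentile and Vitale [1] proposed replacing its inverse correlation matrix by a simpler product matrix, which can be combined with any norm $p\ge2$. They bounded the mistakes of the resulting Higher-order Perceptron in terms of a transformed sequence generated by the algorithm itself, and argued informally that this sequence tends to have a larger margin. The size of the gain was left open, as was the best choice of the parameters $\rho_k$ governing the matrix.

In this paper we settle the worst-case form of both questions, except in small dimensions. Let $M_p(n,\gamma)$ be the smallest mistake bound that *any* way of choosing the $\rho_k$ can guarantee at margin $\gamma\le1/2$. We prove

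$$M_2(n,\gamma)=\Theta\Big(\frac1{\gamma^2}\min\Big\{1,\frac n{\ln(1/\gamma)}\Big\}\Big)\quad(n\ge6),\qquad M_p(n,\gamma)=\Theta\Big(\frac1{\gamma^2}\Big)\quad(p>2,\ n\ge120).$$

The constants are absolute in the first statement and depend only on $p$ in the second. In particular, no tuning approaches the Second-order Perceptron as $\gamma\to0$. We also show that, for $p=2$ and $n\ge 6$, the tunings used in the experiments of [1] miss even the logarithmic gain.

Earlier lower bounds do not answer these questions. The classical bound of order $1/\gamma^2$ for arbitrary learners needs about $1/\gamma^2$ dimensions, and the bounds of [8] for additive algorithms are linear in $n$. In fixed dimension the ordinary Perceptron is known to be slow (see, e.g., [6]), but products of rank-one corrections can be very effective: space dilation [12] and rescaled Perceptron methods [3] find a separator in time polynomial in $n$ and $\ln(1/\gamma)$. A lower bound must therefore use the particular way in which the matrix of [1] is built.

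We borrow the folklore device of presenting instances orthogonal to the current weight vector. The new part is a dilemma for the tuning. If $\sum_k-\ln(1-\rho_k)$ stays below a suitable multiple of $\ln(1/\gamma)$, the adversary can keep the matrix from shrinking the instances enough. If the sum exceeds this amount, the matrix is so close to singular that the algorithm errs again and again on nearly the same example.

**Learning protocol and notation.** In each trial the learner receives an instance $x\in\mathbb R^n$, predicts a sign, and is told the label $y\in\{-1,+1\}$. Fix $p\in[2,\infty)$, with dual exponent $q$. We write $\|\cdot\|$ for the $p$-norm and $|\cdot|$ for the Euclidean norm, so that $\|x\|\le|x|\le\sqrt n\,\|x\|$. All instances satisfy $\|x\|=1$. A sequence has *margin* $\gamma$ if some $u$ with $\|u\|_q\le1$ satisfies $y\,u\cdot x\ge\gamma$ on all its examples. Throughout, $0<\gamma\le1/2$.

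The gradient $g$ of $\|\cdot\|^2/2$ has coordinates $g(x)_i=\mathrm{sgn}(x_i)|x_i|^{p-1}/\|x\|^{p-2}$, with $g(0)=0$. It satisfies $g(x)\cdot x=\|x\|^2$ and $\|g(x)\|_q=\|x\|$.

## 2 The algorithm and its tuning rules

Figure 1 recalls the algorithm of [1]. A *tuning rule* is any function that selects $\rho_k\in[0,1)$ from the history, including the current example and its label. It may also depend on $n$, $p$ and $\gamma$. Thus $M_p(n,\gamma)$ is the infimum over rules of the supremum, over sequences of margin $\gamma$, of the number of mistakes.

> **Start** from $B_0=I$, $v_0=0$, $k=1$. **In each trial:**
>
> 1. On instance $x$, predict the sign of $w_{k-1}\cdot x$, where $w_{k-1}=B_{k-1}^\top g(B_{k-1}v_{k-1})$. Ties go to a fixed sign.
> 2. If the label $y$ differs from the prediction, put $x_k=yx$, obtain $\rho_k$ from the rule, and set
> $$v_k=v_{k-1}+x_k,\qquad B_k=B_{k-1}\big(I-\rho_k\,x_k\,g(x_k)^\top\big),\qquad k\leftarrow k+1.$$

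*Figure 1: The Higher-order Perceptron with a general tuning rule.*

The rule $\rho_k=0$ gives the $p$-norm Perceptron. The standard rule of [1] is $\rho_k=c/k$ with $0<c<1$, and its sparse variant chooses between $c/k$ and $0$ according to the data.

We use the abbreviations
$$z_k=B_kv_k,\qquad \xi_k=B_{k-1}x_k,\qquad \lambda_k=-\ln(1-\rho_k)\ge\rho_k,\qquad \tau_k=\sum_{j\le k}\lambda_j .$$
Then $\det B_k=e^{-\tau_k}$ and $w_k\cdot v_k=\|z_k\|^2$. Expanding the update, as in [1], gives
$$z_k=z_{k-1}+r_k\xi_k,\qquad r_k=1-\rho_k-\rho_k\,g(x_k)\cdot v_{k-1}. \tag{1}$$

For $p=2$ we propose the following *threshold rule*, which updates the matrix only when the transformed instance is long:
$$\rho_k=\tfrac1{40}k^{-3/4}\ \text{ if }\ |\xi_k|^2\ln k\ge8n,\qquad \rho_k=0\ \text{ otherwise.} \tag{2}$$

## 3 Analysis of the threshold rule

The bound below refers to the margin of the original sequence. Its proof starts from a trace identity; the possibility of a trace-based refinement is mentioned in [1, footnote 4].

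**Theorem 1** *Let $p=2$ and $n\ge1$. On any sequence of margin $\gamma$, the number $m$ of mistakes made with rule (2) satisfies*
$$m=O\big(\gamma^{-2}\min\{1,n/\ln(1/\gamma)\}\big).$$
*At most $5m^{3/4}\ln m$ of these mistakes change the matrix.*

*Proof.* We may assume $m\ge2$. We have
$$B_kB_k^\top=B_{k-1}B_{k-1}^\top-(2\rho_k-\rho_k^2)\,\xi_k\xi_k^\top,$$
and $\lambda_k\le2\rho_k-\rho_k^2$ because $\rho_k\le1/2$. Taking traces yields $\sum_k\lambda_k|\xi_k|^2\le n$. By (2), it follows that $\tau_k\le(\ln k)/8$. Each matrix update contributes at least $m^{-3/4}/40$ to $\tau_m$, which proves the second claim. All singular values of $B_k$ are at most one, so $B_k^{-1}$ has spectral norm at most $e^{\tau_k}\le k^{1/8}$.

Next we show by induction that $|z_k|^2\le4\sum_{j\le k}|\xi_j|^2\le4k$. The hypothesis gives $|v_{k-1}|\le2k^{5/8}$, hence $|r_k-1|\le3/40$. A mistake implies $z_{k-1}\cdot\xi_k\le0$, so (1) completes the induction.

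In the sum $\sum_{k\le m}|\xi_k|^2$, the indices with $\rho_k>0$ contribute at most $40nm^{3/4}$. Those with $k\le\sqrt m$ contribute at most $\sqrt m$, and every other index contributes at most $16n/\ln m$. Therefore
$$|z_m|^2=O\big(m\min\{1,n/\ln m\}\big). \tag{3}$$

It remains to check that the matrix does not destroy the margin. Let $u$ witness the margin, and put $u_k=B_k^{-\top}u$ and $U=\max_{0\le k\le m}|u_k|$. The sums $S_k=u\cdot v_k=u_k\cdot z_k$ are increasing and satisfy $S_k\le2U\sqrt k$. Moreover,
$$u_k-u_{k-1}=\rho_k(u\cdot x_k)B_k^{-\top}x_k.$$
Summing by parts against the decreasing weights $k^{-5/8}$, we get
$$U\le1+\frac1{40}\sum_{k\le m}k^{-5/8}(S_k-S_{k-1})\le1+\frac U{20}\sum_{k\le m}k^{-5/8}\big(\sqrt k-\sqrt{k-1}\big)\le1+\frac{9U}{20},$$
where the last step uses $\sum_kk^{-9/8}\le9$. Hence $U\le2$ and $\gamma m\le S_m\le2|z_m|$.

By (3), $m=O(\gamma^{-2}\min\{1,n/\ln m\})$. This proves the bound if $m\ge1/\gamma$. Otherwise $m<1/\gamma$, and the bound is immediate. $\square$

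## 4 Lower bounds

Fix a tuning rule. If $\|x\|=1$ and $w_{k-1}\cdot x\le0$, then one of the examples $(x,+1)$ and $(-x,-1)$ is misclassified. Either one gives $x_k=x$. It therefore suffices to construct unit vectors $x_k$ with $w_{k-1}\cdot x_k\le0$ and $u\cdot x_k\ge\gamma$. We choose $x_k$ knowing $\rho_1,\ldots,\rho_{k-1}$ but not $\rho_k$.² One mistake can always be forced, so we may assume that $\gamma$ is small.

**The first two mistakes.** Both constructions begin with
$$x_1=e_1,\qquad x_2=2^{-1/p}(e_2-e_1).$$
These are mistakes, since $w_0=0$ and $w_1=(1-\rho_1)^2e_1$. By (1), $r_2\ge2^{-(p-1)/p}$, so the second coordinate of $z_2$ is at least $1/2$. Hence $|z_2|\ge1/2$ for every rule.

**Nearly singular matrices.** The following lemma holds for all $p\ge2$, and disposes of rules that use the matrix heavily.

**Lemma 1** *Let $\Gamma\le1/64$. Suppose the first $k$ mistakes have margin $\Gamma$, and $\|B_kh\|\le\Gamma^6\|z_k\|$ for some $h$ with $\|h\|=1$. Then the sequence extends to one with margin $\Gamma/8$ and at least $N=\lfloor\Gamma^{-2}\rfloor$ mistakes.*

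*Proof.* Let $u$ witness the margin. Replacing $h$ by $-h$ if needed, assume $u\cdot h\ge0$. Put $\kappa=\Gamma^6$ and $h_k=h$. For $k\le j\le N$ we maintain a unit vector $h_j$ such that
$$\|B_jh_j\|\le\kappa\|z_k\|,\qquad\|h_j-h\|\le8\kappa N(j-k),\qquad\|z_j\|\ge(1-8\kappa N)^{j-k}\|z_k\|. \tag{4}$$
Since $8\kappa N^2\le8\Gamma^2$, the last inequality implies $\|z_j\|\ge\|z_k\|/2$.

For $j<N$, let $x_{j+1}$ be the normalization of $h_j-2\kappa v_j$. This is a mistake, because
$$w_j\cdot(h_j-2\kappa v_j)\le\kappa\|z_j\|\,\|z_k\|-2\kappa\|z_j\|^2\le0 .$$
Normalizing a vector at most doubles its distance from a given unit vector. As $\|v_j\|\le N$, we get $\|x_{j+1}-h_j\|\le4\kappa N<1$. In particular, $g(x_{j+1})\cdot h_j$ and $g(h_j)\cdot x_{j+1}$ are positive.

Now take a step of the same form as Oja's rule [11]:
$$h'=h_j+\frac{\rho_{j+1}}{1-\rho_{j+1}}\big(g(x_{j+1})\cdot h_j\big)\,x_{j+1},\qquad h_{j+1}=h'/\|h'\| .$$
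Then $B_{j+1}h'=B_jh_j$ and $\|h'\|\ge g(h_j)\cdot h'\ge1$, which gives the first part of (4). The vector $h_{j+1}$ is the normalization of a point on the segment from $h_j$ to $x_{j+1}$, which gives the second. The third follows from (1), since $|r_{j+1}|\le N$ and
$$\|\xi_{j+1}\|\le2\big(\kappa\|z_k\|+2\kappa\|z_j\|\big)\le8\kappa\|z_j\|.$$

All new instances lie within $8\kappa N^2\le8\Gamma^2$ of $h$. The vector $u+(\Gamma/2)g(h)$ has $q$-norm at most $2$. Its inner product is at least $\Gamma/2$ with each old instance, and at least $\Gamma/2-16\Gamma^2\ge\Gamma/4$ with each new one. $\square$

**The Euclidean case.** Each instance will have a large component in directions that the matrix shrinks most, and a small component in directions that it shrinks least. The small component keeps $|z_k|$ growing, while the large one absorbs almost all of the matrix update.

**Theorem 2** *Let $p=2$ and $n\ge6$. Every tuning rule makes*
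$$\Omega\big(\gamma^{-2}\min\{1,n/\ln(1/\gamma)\}\big)$$
*mistakes on some sequence of margin $\gamma$. If the rule always selects $\rho_k\le1/k$, the bound improves to $\Omega(\gamma^{-2})$. The constants are absolute.*

*Proof.* Put
$$\Gamma=8\gamma,\qquad T=30\ln(1/\Gamma),\qquad\delta_k=200\,\Gamma\sqrt k,$$
and let $m$ be the largest integer with $\delta_m^2\le\min\{1,n/T\}/20$. We force $m$ mistakes. Fix a unit vector $u$ whose first two coordinates are $\Gamma$ and $(1+\sqrt2)\Gamma$, so that $u\cdot x_1=u\cdot x_2=\Gamma$.

Let $1\ge\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B_k$. Let $P_k$ be the product of the last three and $Q_k$ the product of the others, so that $P_kQ_k=e^{-\tau_k}$. Put
$$\Delta_k=2\sum_{j=3}^k\lambda_j\delta_j^2,\qquad G_k=\{3\le j\le k:\rho_j\le1/3\}.$$
We maintain three invariants:

- **(a)** $u\cdot x_j=\Gamma$ for all $j\le k$, and $|v_k|^2\le2k$;
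- **(b)** $|z_k|^2\ge\frac14+\frac1{64}\sum_{j\in G_k}\delta_j^2$;
- **(c)** $Q_k\ge e^{-\Delta_k}$.

They hold for $k=2$; for (c), note that $B_2$ fixes $e_3,\ldots,e_n$. Suppose they hold at some $k<m$ with $\tau_k\le T$. Drop the index $k$ from $B,v,z,w$, and write $\delta=\delta_{k+1}$.

*Two consequences.* First, $\Delta_k\le2T\delta_m^2\le n/10$. Hence $\sigma_3^{\,n-5}\ge Q_k\ge e^{-n/10}$, and $\sigma_3\ge e^{-0.6}>1/2$.

Second, $|z|\ge8\Gamma k$. For $k\le1/(16\Gamma)$ this follows from $|z|\ge1/2$. For larger $k$, since $\Gamma$ is small, $G_k$ has at least $k-2-3T\ge k/2$ elements. Their sum is at least $k^2/8$, so (b) gives $|z|^2\ge200^2\Gamma^2k^2/512\ge64\Gamma^2k^2$.

*The next instance.* Let $w'=w-(w\cdot u)u$. Since $|w|\le|z|$,
$$w'\cdot v=|z|^2-(w\cdot u)\Gamma k\ge|z|^2/2.$$
The vector $d=u-(w\cdot u)w'/|w'|^2$ lies in the span of $u$ and $w$. It satisfies $u\cdot d=1$, $w\cdot d=0$ and $|d|=|w|/|w'|\le2|v|/|z|$. Consequently
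$$\Gamma|d|\le4\Gamma\sqrt{2k}\le\delta/4,\qquad\Gamma|v\cdot d|\le4\Gamma k/|z|\le1/2. \tag{5}$$

Let $\mathcal F$ and $\mathcal H$ be spanned by the first three and the last three right singular vectors of $B$, respectively. Choose unit vectors $f\in\mathcal F$ and $h\in\mathcal H$ orthogonal to both $u$ and $w$, with signs such that $v\cdot f\le0$ and $v\cdot h\le0$. The vectors $h,f,d$ are pairwise orthogonal. Set
$$x=x_{k+1}=a\,h+\delta f+\Gamma d,$$
where $a>0$ makes $|x|=1$. Then $a^2\ge1-2\delta^2$. We have $w\cdot x=0$, so this is a mistake. Also $u\cdot x=\Gamma$ and $v\cdot x\le1/2$, which proves (a).

*Invariant (b).* Since $z\cdot Bx=w\cdot x=0$, identity (1) gives $|z_{k+1}|^2=|z|^2+r_{k+1}^2|Bx|^2$. The vectors $Bh$ and $Bf$ are orthogonal, so $|Bx|\ge\delta\sigma_3-\Gamma|d|\ge\delta/4$ by (5). Finally, $\rho_{k+1}\le1/3$ implies $r_{k+1}\ge1/2$.

*Invariant (c).* Write $\lambda=\lambda_{k+1}$. We have $B_{k+1}^{-1}=RB^{-1}$, where $R$ is symmetric and $R^2=I+(e^{2\lambda}-1)xx^\top$. The map $B^{-1}$ sends $B\mathcal H$ onto $\mathcal H$ and multiplies three-dimensional volumes there by $1/P_k$. If $x_{\mathcal H}$ is the projection of $x$ onto $\mathcal H$, then $R$ multiplies volumes in $\mathcal H$ by
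$$\sqrt{1+(e^{2\lambda}-1)|x_{\mathcal H}|^2}\ \ge\ \sqrt{1+(e^{2\lambda}-1)a^2}\ \ge\ e^{\lambda a^2}.$$
The last step is convexity of the exponential. Now $1/P_{k+1}$ is the largest factor by which $B_{k+1}^{-1}$ multiplies a three-dimensional volume. Hence $P_{k+1}\le P_ke^{-\lambda a^2}$, and so $Q_{k+1}\ge Q_ke^{-2\lambda\delta^2}$.

*Termination.* If the construction reaches $k=m$, we are done. Otherwise it stops with $\tau_k>T$. Since $\Delta_k\le\tau_k/10$, invariant (c) yields
$$\sigma_n^3\le P_k\le e^{-0.9\tau_k}\le\Gamma^{27}.$$
Thus $\sigma_n\le\Gamma^9\le\Gamma^6|z_k|$, and Lemma 1 supplies $\lfloor\Gamma^{-2}\rfloor\ge m$ mistakes at margin $\gamma$.

For the second statement, take the largest $m$ with $\delta_m^2\le1/20$. The factor $n/T$ was used only to ensure $\Delta_k\le n/10$. If $\rho_j\le1/j$, then $j\lambda_j\le3/2$ for $j\ge3$, so $\Delta_k\le3\delta_m^2\le n/10$ holds without it. $\square$

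**The dual norms case.** For $p>2$ the relation $g(x)\cdot y=0$ is not symmetric in $x$ and $y$, a classical feature of non-Euclidean norms [7]. We use this to hide a subspace from the matrix.

Let $\beta=2^{1/(p-1)}\in(1,2)$. Let $\alpha_1,\alpha_2,\alpha_3\in\mathbb R^3$ be the cyclic shifts of $(\beta,-1,-1)$, scaled to unit $p$-norm. Each $g(\alpha_i)$ is proportional to a shift of $(2,-1,-1)$. With $\mathbf 1=(1,1,1)$ and $b=(2-\beta)/(\beta^p+2)^{1/p}\in(0,1)$, we have
$$g(\alpha_i)\cdot\mathbf 1=0,\qquad\alpha_1+\alpha_2+\alpha_3=-b\,\mathbf 1. \tag{6}$$
Updates on the $\alpha_i$ leave $B\mathbf 1$ unchanged. Whatever their strengths, they cannot make all three vectors $B\alpha_i$ short. The proof below preserves this effect while forcing mistakes. Some care is needed because $B_k$ need no longer be a contraction.

**Theorem 3** *For every $p>2$ there is $c_p>0$ such that, for $n\ge120$, every tuning rule makes at least $c_p/\gamma^2$ mistakes on some sequence of margin $\gamma$.*

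*Proof.* Padding with zeros, we may take $n=120$. Split the coordinates into $e_1,e_2,e_3$ and three *blocks*, each viewed as a space of $3\times13$ matrices. Let $Y$ be the span of $e_3$ and of all matrices $\mathbf 1t^\top$, $t\in\mathbb R^{13}$, in each block. If $\|t\|=1$ and $f=\alpha_it^\top$ lies in one block, then $\|f\|=1$ and $g(f)=g(\alpha_i)g(t)^\top$. By (6), $g(f)$ is orthogonal to $Y$.

Put
$$\Gamma=32\gamma,\qquad\varepsilon=\frac{p-2}{p+2},\qquad T=7n\ln(1/\Gamma),\qquad m=\lfloor\eta/\Gamma^2\rfloor .$$
Constants in $O(\cdot)$ depend only on $p$. We first choose $\eta>0$ small in terms of $p$, and then take $\Gamma$ small in terms of $p$ and $\eta$. For $2\le k\le m$ define
$$\zeta_k=\max_{2\le j\le k}|z_j|\ge\tfrac12,\qquad E_k=1+\Gamma^{1+\varepsilon}\zeta_k,\qquad\psi_k=\frac{\Gamma kE_k}{\zeta_k}\le\frac{\Gamma k}{\zeta_k}+\Gamma^\varepsilon .$$
As long as $k<m$ and $\tau_k\le T$, we add an instance $x_{k+1}$. Every $x_j$ with $j\ge3$ will satisfy:

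- **(i)** $w_{j-1}\cdot x_j=0$, $\ v_{j-1}\cdot x_j\le1/2$, $\ e_3\cdot x_j=\Gamma$, and $|e_1\cdot x_j|,|e_2\cdot x_j|\le\Gamma^{1-\varepsilon}$;
- **(ii)** $|g(x_j)\cdot y|\le\Gamma^{1+3\varepsilon}\|y\|$ for all $y\in Y$ and for $y=v_{j-1}$;
- **(iii)** $|z_{j-1}\cdot\xi_j|\le n\Gamma E_{j-1}\zeta_{j-1}$;
- **(iv)** $|\xi_j|\ge b/6$ if $\zeta_{j-1}\le1/\Gamma$.

Suppose the construction has reached $k\le m$. By (i), $|v_j|^2\le2nj$ for $j\le k$, so $\|v_j\|\le1/\Gamma$ when $\eta\le1/(2n)$. Then (1) and (ii) give
$$|r_j-(1-\rho_j)|\le\Gamma^{3\varepsilon}\qquad(3\le j\le k). \tag{7}$$

*Step 1: growth of $z_k$.* We show that
$$\sqrt k/\zeta_k=O(\sqrt T),\qquad\psi_k=O(\sqrt\eta),\qquad|z_k|\ge\zeta_k/2. \tag{8}$$
Consider the increments
$$|z_j|^2-|z_{j-1}|^2=r_j^2|\xi_j|^2+2r_j\,z_{j-1}\cdot\xi_j\qquad(3\le j\le k).$$
By (iii) and (7), the absolute values of the cross terms sum to at most
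$$4n\psi_k\zeta_k^2\le4n\sqrt{\eta k}\,\zeta_k+4n\Gamma^\varepsilon\zeta_k^2\le2\zeta_k^2+4n^2\eta k .$$

Suppose $k\ge6T+6$ and $\zeta_k\le1/\Gamma$. Since $\tau_{k-1}\le T$, at least $k-3-3T\ge k/2$ indices $3\le j<k$ have $\rho_j\le1/3$, and hence $r_j\ge1/2$. Summing the increments and using (iv), we find
$$3\zeta_k^2\ge(b^2/288-4n^2\eta)\,k.$$
For small $\eta$ this gives $\zeta_k\ge b\sqrt k/36$. The same bound is trivial if $\zeta_k>1/\Gamma$. For $k<6T+6$ we use $\zeta_k\ge1/2$ instead. Together these prove the first two parts of (8).

For the third part, sum the increments starting from an index where the maximum $\zeta_k$ is attained. This gives $|z_k|^2\ge(1-4n\psi_k)\zeta_k^2\ge\zeta_k^2/4$.

*Step 2: the action of $B_k$ on $Y$.* Assume also $\tau_k\le T$. We show that
$$\|B_ky-y\|\le\Gamma^{1+\varepsilon}\zeta_k\|y\|\qquad(y\in Y). \tag{9}$$
Let $W_j=1+\sum_{i\le j}\rho_i\|\xi_i\|$. The identity
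$$B_j=I-\sum_{i\le j}\rho_i\,\xi_i\,g(x_i)^\top \tag{10}$$
shows that $\|\xi_j\|\le W_{j-1}$, so $W_j\le2W_{j-1}$ always holds. If $j\ge3$ and $1-\rho_j\ge\Gamma^\varepsilon$, then $r_j\ge\Gamma^\varepsilon/2$ by (7), and (1) gives $\|\xi_j\|\le4\Gamma^{-\varepsilon}\zeta_k$. Since $\tau_k\le T$, there are at most $2+7n/\varepsilon$ other indices. Therefore
$$W_k\le2^{2+7n/\varepsilon}\big(1+4T\Gamma^{-\varepsilon}\zeta_k\big)\le\Gamma^{-2\varepsilon}\zeta_k .$$
Now (9) follows from (10) and (ii), because $g(x_1)$ and $g(x_2)$ are orthogonal to $Y$.

*Step 3: a direction that supplies the margin.* Let $k<m$ and $\tau_k\le T$, and drop the index $k$. By (9), $\|Be_3\|\le E$, so $|w\cdot e_3|\le E\|z\|$. Put $S=e_3\cdot v=\Gamma(k-2)$. By (8), $\|z\|\ge\zeta/(2\sqrt n)$ and, for small $\eta$,
$$SE\le\psi\zeta\le\|z\|/2.$$

Let $v^{(1)},v^{(2)},v^{(3)}$ be the restrictions of $v$ to the blocks. Two homogeneous linear equations in three unknowns have a nonzero solution. Hence there are $c_1,c_2,c_3\in[-1,1]$, one of them equal to $1$, such that $\sum_ic_iv^{(i)}$ is orthogonal to both $w$ and $B^\top z$. The vector
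$$v^*=v-Se_3-\sum_ic_iv^{(i)}$$
vanishes on $e_3$ and on some block, which we call *free*. It satisfies $|v^*|\le2|v|$ and
$$w\cdot v^*=\|z\|^2-S\,w\cdot e_3\ge\|z\|^2/2,\qquad z\cdot Bv^*=|z|^2-S\,z\cdot Be_3 .$$

Define $\theta=(w\cdot e_3)/(w\cdot v^*)$ and $d=e_3-\theta v^*$. Then $w\cdot d=0$, $e_3\cdot d=1$, $|\theta|\le2E/\|z\|$ and $|\theta|S\le1$. Using (8), we obtain
$$\begin{aligned}
\|d\|&\le1+O(E\sqrt k/\zeta)=O(\sqrt T)\le\Gamma^{-\varepsilon},\\
\Gamma\,v\cdot d&\le\Gamma^2k+2\Gamma|\theta||v|^2\le\eta+O(\psi)\le1/2,\\
|z\cdot Bd|&\le2|z\cdot Be_3|+|\theta||z|^2\le4\sqrt n\,E|z|\le nE\zeta .
\end{aligned}\tag{11}$$

*Step 4: the next instance.* For $t\in\mathbb R^{13}$ with $\|t\|=1$, place $f_i=\alpha_it^\top$ in the free block. The twelve numbers
$$w\cdot f_i,\qquad v\cdot f_i,\qquad z\cdot Bf_i,\qquad g(f_i)\cdot v\qquad(i=1,2,3)$$
are odd continuous functions of $t$. By the Borsuk–Ulam theorem, every odd continuous map from the unit sphere of $\mathbb R^{13}$ to $\mathbb R^{12}$ has a zero (see [9]). Choose $t$ at which all twelve vanish.

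Let $f=\pm f_i$, where $i$ maximizes $\|Bf_i\|$ and the sign makes $Bf\cdot Bd\ge0$. The supports of $f$ and $d$ are disjoint, so
$$x_{k+1}=af+\Gamma d,\qquad a=(1-\|\Gamma d\|^p)^{1/p}\ge1/2,$$
has unit norm. Properties (i) and (iii) follow from Step 3, in particular (11), and the choice of $t$.

Disjointness also gives
$$\|g(x_{k+1})-a^{p-1}g(f)\|_q=\|\Gamma d\|^{p-1}\le\Gamma^{(1-\varepsilon)(p-1)}=\Gamma^{1+3\varepsilon}.$$
Since $g(f)$ is orthogonal to $Y$ and to $v$, this proves (ii).

If $\zeta\le1/\Gamma$, then (9) yields $\|B(\mathbf 1t^\top)\|\ge(1-\Gamma^\varepsilon)3^{1/p}\ge1$. By (6), $\|Bf\|\ge b/3$. Hence $|\xi_{k+1}|\ge a|Bf|\ge b/6$, which is (iv).

*Step 5: termination.* The vector $e_3+\Gamma(e_1+3e_2)$ has $q$-norm at most $2$. Its inner product is at least $\Gamma$ with $x_1$ and $x_2$, and at least $\Gamma/2$ with each later instance, by (i). The sequence therefore has margin $\Gamma/4$. If it reaches length $m$, we are done.

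Otherwise it stops with $\tau_k>T$, that is, $\det B_k<\Gamma^{7n}$. The smallest singular value of $B_k$ is then below $\Gamma^7$, so some $h$ with $\|h\|=1$ has $\|B_kh\|\le\sqrt n\,\Gamma^7$. Step 1 did not require $\tau_k\le T$, and gives $\|z_k\|\ge1/(4\sqrt n)$. For small $\Gamma$, Lemma 1 thus applies with $\Gamma/4$ in place of $\Gamma$. It yields at least $m$ mistakes at margin $\Gamma/32=\gamma$. $\square$

**Results and conclusions.** Theorems 1 and 2 determine $M_2(n,\gamma)$ up to absolute constants for $n\ge6$. Theorem 3 and the $(p-1)/\gamma^2$ bound for the rule $\rho_k=0$ determine $M_p(n,\gamma)$, up to constants depending on $p$, for $p>2$ and $n\ge120$.

The results also limit the margin improvement suggested in [1]. Let $p=2$, and suppose a rule always satisfies $\rho_k\le(1-c)/(1+|v_{k-1}\cdot x_k|)$ for a fixed $c\in(0,1]$. Theorem 1 of [1] then bounds its mistakes by $(2-c)^2/(c\tilde\gamma)^2$ whenever the transformed instances $\xi_k$ are separated by a unit vector with margin $\tilde\gamma>0$. On the sequences of Theorem 2, any such margin must therefore satisfy
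$$\tilde\gamma=O\Big(\frac\gamma c\sqrt{1+\frac{\ln(1/\gamma)}n}\Big).$$

These are worst-case statements, and they do not conflict with the experiments in [1]. The constants have not been optimized, and rule (2) leaves the matrix untouched until $k\ge e^{8n}$. The smaller dimensions and the sharp dependence of $M_p$ on $p$ remain open.

## Footnotes

¹ Apply the main bound of [2] to the $m$ mistaken examples, with both its regularization and its hinge parameter set to one. For a unit separator $u$ and $S=\sum_k u\cdot x_k$, it reads $S^2\le\big(1+\sum_k(u\cdot x_k)^2\big)\ln\det\big(I+\sum_kx_kx_k^\top\big)$, where the $x_k$ are the mistaken instances multiplied by their labels. The right side is at most $(1+S)\,n\ln(1+m/n)$, so $\gamma m\le S\le1+n\ln(1+m/n)$. We use this only for comparison.

² For a deterministic rule this defines a fixed sequence. Randomized rules are covered only when the adversary observes their past choices.
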